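# A Two-Sided Integral Bound for Gaussian Network Approximation in $\mathcal L^1$

Claude

*Autonomous unpublished manuscript*

**The $\mathcal L^1$-norm of the output-weight function controls the size of a one-hidden-layer network when error is measured in $\mathcal L^q$ with $1<q<\infty$, but not when $q=1$. For gaussian units of one fixed width, we replace it by an explicit integral $T(f)$ of the analytic continuation of $f$. In dimension $d$, networks with $n$ units achieve $\mathcal L^1$-error $3T(f)^2n^{-c/\log(d+2)}$. When output weights are restricted to $[-1,1]$, a converse holds for every integrable function. At fixed accuracy, a smoothed form of $T$ determines the logarithm of the number of units up to a factor $O(\log(d+2))$ and a doubling of the error. The logarithmic factor cannot be removed. For smooth probability densities, we also bound the number of units by the deficit in the logarithmic Sobolev inequality. For some gaussian mixtures, negative weights reduce the required number of units from $e^{c\sqrt d}$ to a polynomial in $d$.**

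## 1 Introduction

A basic task of network approximation theory is to identify the property of a function that determines how many hidden units it needs. The answer is useful in high dimension only if its dependence on the number $d$ of inputs is under control.

The main general tool is the theorem of Maurey (see Pisier, 1981), Jones (1992), and Barron (1993). Girosi and Anzellotti (1993) applied it to convolutions with gaussian and Bessel kernels. Kainen and Kůrková (2009) used Bochner integration to treat general networks with infinitely many units. They bounded the variational norm of such a network by the $\mathcal L^1$-norm of its output-weight function $w$, in every space $\mathcal L^q$ with $1\le q<\infty$. For later developments, see Siegel and Xu (2021) and Mhaskar and Mao (2023).

The theorem of Kainen and Kůrková gives a rate of approximation only for $q>1$, and no general rate holds for $q=1$ (Donahue, Gurvits, Darken, & Sontag, 1997). Yet $\mathcal L^1$ is a natural space for kernel units, since for probability densities it measures error in total variation.

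Information theory supplies a partial substitute. For a mixture with parameter $Y$ and output $X$, random sampling succeeds at fixed accuracy with $e^{O(I+1)}$ units, where $I$ is the mutual information of $Y$ and $X$ (Wyner, 1975; Han & Verdú, 1993). This is the relevant quantity for convex combinations, since a mixture of $n$ units has $I\le\log n$. Sharp rates for univariate gaussian mixtures are due to Ma, Wu, and Yang (2024).

For signed weights, atomic decompositions bound the number of gaussians by quasi-norms with exponent below one (Janson, Peetre, & Rochberg, 1987; Wallstén, 1989; Hangelbroek & Ron, 2010), with constants depending on $d$. Signed mixtures obtained by squaring were studied by Rudi and Ciliberto (2021) and Loconte et al. (2024).

In this letter, we treat the case $q=1$ for gaussian units of one fixed width, with all constants absolute. Our main result bounds the number of units by an integral $T(f)$. For output weights in $[-1,1]$, the same integral, minimized over functions close to $f$, is also a lower bound. This identifies the sequences of functions that such networks approximate with subexponentially many, or quasi-polynomially many, units.

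A second upper bound applies to smooth densities and depends on their deficit in the gaussian logarithmic Sobolev inequality. Eldan, Lehec, and Shenfeld (2020) showed that a density with small deficit is close to a gaussian mixture in Wasserstein distance. We obtain approximation in total variation and control the number of units, which turns out to require negative weights. We illustrate both bounds on the approximation of a wide gaussian by narrower ones, for which we find the exact order of the logarithm of the number of units with unrestricted weights.

Several ideas are borrowed. The rotation used in section 3 comes from the Kac-Bernstein characterization of gaussians (see Carlen, 1991). The conditionally independent copies follow the entropy methods of Tao (2010) and Gowers, Green, Manners, and Tao (2025). Hypercontractivity for entire functions goes back to Janson (1983). Our lower bound for unrestricted weights uses the generalized discrepancy method (see Sherstov, 2011). Related rank bounds for coherent states in Hilbert norm appear in Cottier and Chabaud (2026).

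Section 2 fixes notation and defines $T$. Section 3 recalls the sampling bound and proves three lemmas. Section 4 contains the main estimates, which section 5 applies to mixtures. Section 6 concludes, and the appendix collects facts on gaussian measure.

## 2 Outline of the Approach

Let $\gamma_s$ be the centered gaussian density on $\mathbb R^d$ with covariance $sI$, and let $\gamma=\gamma_1$. Our dictionary is

$$G:=\{\phi_y\mid y\in\mathbb R^d\},\qquad \phi_y(x):=\gamma(x-y).$$

Any other fixed width reduces to this one by rescaling. We write $\|\cdot\|_1$ for the norm of $\mathcal L^1(\mathbb R^d)$ and $\|\cdot\|_\gamma$ for that of $\mathcal L^2(\gamma)$, so that $\|R\gamma\|_1\le\|R\|_\gamma$. The letters $Z,\xi,\eta,\alpha$ denote independent standard gaussian vectors, and $c,C$ denote positive absolute constants that may change from line to line.

For $f\in\mathcal L^1(\mathbb R^d)$, let $n(f,\varepsilon)$ be the least positive integer $n$ such that

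$$\Big\|f-\sum_{j=1}^nc_j\phi_{y_j}\Big\|_1\le\varepsilon$$

for some centers $y_j$ and real weights $c_j$. Define $n_b(f,\varepsilon)$ in the same way with $|c_j|\le1$, and $n_+(f,\varepsilon)$ with convex combinations. Thus $n\le n_b\le n_+$. The set of networks with $n$ units and arbitrary weights is $\operatorname{span}_nG$.

Let $\mathcal E$ be the set of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$. It contains every infinite network $f=\int w(y)\phi_y\,dy$ with $w\in\mathcal L^1$. For $f\in\mathcal E$, define

$$T(f):=(8\pi)^{-d/4}\int_{\mathbb R^d}\mathbb E\Big[|f(x+i\eta)|^{1/2}e^{-|\eta|^2/4}\Big]\,dx. \tag{2.1}$$

We have $|\gamma(x+i\eta)|=\gamma(x)e^{|\eta|^2/2}$ and $\gamma^{1/2}=(8\pi)^{d/4}\gamma_2$. Hence for every center $m\in\mathbb R^d$,

$$T(f)=\mathbb E\,\big|(f/\phi_m)(m+\sqrt2\,\xi+i\eta)\big|^{1/2}. \tag{2.2}$$

In particular, $T(\phi_y)=1$. Since the square root is subadditive,

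$$T\Big(\sum_jc_j\phi_{y_j}\Big)\le\sum_j|c_j|^{1/2}. \tag{2.3}$$

For an infinite network, $T(f)\le(8\pi)^{-d/4}\int\sqrt{|w|*\gamma}$, which is finite, for example, when $w$ has compact support.

Equation 2.3 shows that small networks with bounded weights have small $T$. We prove the reverse implication. In the form of a rate, it reads

$$\|f-\operatorname{span}_nG\|_1\le3\,T(f)^2\,n^{-c/\log(d+2)}. \tag{2.4}$$

The sharper form uses the function

$$\Psi(L):=L\log(2+d/L),$$

which is increasing and satisfies $\Psi(CL)\le C\Psi(L)$ for $C\ge1$.

The proof has three steps. An entropy argument shows that most of $|f|$ lies below a sum of few units. Hypercontractivity then shows that near each of them, $f$ is close to that unit multiplied by a polynomial of logarithmic degree. Finally, each such product is replaced by a network. Only the last step depends on $d$.

## 3 Sampling and Covering by Gaussian Units

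We begin with the soft-covering theorem (Wyner, 1975; Han & Verdú, 1993), in the nonasymptotic form of Hayashi (2006).

**Theorem 1.** *Let $f_U$ be a probability density depending measurably on a random parameter $U$, and let $f=\mathbb Ef_U$. Let $X$ have density $f_U$ given $U$, and put $\iota=\log(f_U(X)/f(X))$. For independent copies $U_j$ of $U$ and every $\theta>0$,*

$$\mathbb E\Big\|f-\frac1N\sum_{j=1}^Nf_{U_j}\Big\|_1\le2\Pr(\iota>\log\theta)+\sqrt{\theta/N}.$$

*For $\varepsilon\in(0,1)$, the left side is at most $\varepsilon$ for some $N$ with $\log N\le C(I(U;X)+1)/\varepsilon$.*

**Proof.** Split $f_U$ according to whether $f_U>\theta f$. The first part contributes at most $2\Pr(\iota>\log\theta)$. The sample mean of the second has pointwise variance at most $\theta f^2/N$. For the last claim, $\Pr(\iota<-s)\le e^{-s}$ gives $\mathbb E\max(\iota,0)\le I(U;X)+1$. Apply Markov's inequality with $\log\theta=4(I(U;X)+1)/\varepsilon$, and take $N=\lceil4\theta/\varepsilon^2\rceil$. ∎

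The following construction is used in both of our upper bounds. Let $X$ have a density $\rho$ with finite second moment and finite differential entropy $H(X)$, and let $Z$ be independent of $X$. Put

$$A=(X+Z)/\sqrt2,\qquad B=(X-Z)/\sqrt2.$$

Their joint density

$$P(a,b)=\rho\Big(\frac{a+b}{\sqrt2}\Big)\gamma\Big(\frac{a-b}{\sqrt2}\Big)$$

is symmetric. Denote its marginal by $p$, put $k(b\mid a)=P(a,b)/p(a)$, and define

$$J(\rho):=I(A;B)=2H(X+Z)-H(X)-\frac d2\log(8\pi e)\ge0. \tag{3.1}$$

Let $\mu(a)=\mathbb E[B\mid A=a]$. Differentiating the gaussian convolution $p$ gives $\nabla\log p(a)=-\sqrt2\,\mathbb E[Z\mid A=a]$. Since $B=A-\sqrt2Z$, we get $\mu=\nabla\log(p/\gamma)$. Write $D(p)=\int p\log(p/\gamma)$. The logarithmic Sobolev inequality (proposition 1 in the appendix) gives

$$D(p)\le\tfrac12\,\mathbb E|\mu(A)|^2. \tag{3.2}$$

Given $(A,B)$, draw $A'$ from $k(\cdot\mid A)$ and $B'$ from $k(\cdot\mid B)$ independently. Each of the pairs $(A',A)$ and $(B',B)$ then has density $P$. To each value $u=(a',b')$ of $U=(A',B')$, attach the gaussian

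$$\Gamma_u(a,b):=\gamma(a-\mu(a'))\,\gamma(b-\mu(b'))=\phi_{m(u)}\Big(\frac{a+b}{\sqrt2}\Big)\,\phi_{m'(u)}\Big(\frac{a-b}{\sqrt2}\Big), \tag{3.3}$$

where $m(u)=(\mu(a')+\mu(b'))/\sqrt2$ and $m'(u)=(\mu(a')-\mu(b'))/\sqrt2$.

The Kac-Bernstein theorem says that $J(\rho)=0$ only if $\rho\in G$. The next lemma is a dimension-free version that remains informative when $J(\rho)$ is large.

**Lemma 1.** *For every density $\rho$ with finite second moment and finite entropy, there is $m\in\mathbb R^d$ with $\big(\int\sqrt{\rho\,\phi_m}\big)^2\ge e^{-5J(\rho)}$.*

**Proof.** Write $J=J(\rho)$ and $H=H(A)$. Then

$$\mathbb E\log P(A,B)=-2H+J,\qquad\mathbb E\log k(B\mid A)=-H+J.$$

By equation 3.2,

$$\mathbb E\log\gamma(B-\mu(A))=\mathbb E\log\gamma(B)+\tfrac12\mathbb E|\mu(A)|^2\ge\mathbb E\log p(B)=-H.$$

The density of $(A,B,A',B')$ is $Q=P(a,b)k(a'\mid a)k(b'\mid b)$. Compare it with

$$Q^*=p(a')p(b')\sqrt{P(a,b)\Gamma_u(a,b)}.$$

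The preceding relations give $\mathbb E\log Q=-4H+3J$ and $\mathbb E\log Q^*\ge-4H+J/2$. By Jensen's inequality,

$$\int Q^*\ge\mathbb E[Q^*/Q]\ge e^{-5J/2}.$$

Hence $\iint\sqrt{P\Gamma_u}\ge e^{-5J/2}$ for some $u$. By equation 3.3, this double integral equals $\int\sqrt{\rho\,\phi_{m(u)}}\cdot\int\sqrt{\gamma\,\phi_{m'(u)}}$, and the second factor is at most one. ∎

Applying lemma 1 repeatedly gives a covering by units.

**Lemma 2.** *Let $F\ge0$ be measurable and $\Lambda>0$. Suppose that $J(\rho)\le\log(\Lambda/\lambda)$ whenever $\lambda>0$ and $\rho$ is a bounded, compactly supported probability density with $\lambda\rho\le F$. Then $\int F\le\Lambda$, and for every $\varepsilon\in(0,1)$, there are $N\le2(\Lambda/\varepsilon)^6$ centers $m_j$ with*

$$\int\Big(F-\sum_{j=1}^N\phi_{m_j}\Big)_+\le\varepsilon.$$

**Proof.** Applying $J\ge0$ to normalized truncations of $F$ gives $\int F\le\Lambda$.

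Suppose some centers have been chosen and the remainder $F'=(F-\sum_j\phi_{m_j})_+$ has integral greater than $\varepsilon$. Truncating $F'$, we find a bounded, compactly supported density $\rho$ with $\varepsilon\rho\le F'$. Take $m$ from lemma 1. The Cauchy-Schwarz inequality gives $(\int\sqrt{\rho\phi_m})^2\le2\int\min(\rho,\phi_m)$, so

$$\int\min(F',\phi_m)\ge\varepsilon\int\min(\rho,\phi_m)\ge\frac\varepsilon2\Big(\frac\varepsilon\Lambda\Big)^5.$$

Adding the center $m$ lowers the integral of the remainder by at least this amount. The process therefore stops after at most $2(\Lambda/\varepsilon)^6$ steps. ∎

The last lemma converts polynomial multiples of units into networks with bounded weights. We denote by $h_\kappa$ the orthonormal Hermite polynomials.

**Lemma 3.** *Let $L\ge1$ and $g=\sum_{j=1}^N(R_j\gamma)(\cdot-m_j)$, where $N\le e^L$ and each $R_j$ is a real polynomial of degree at most $L$ with $\|R_j\|_\gamma\le e^L$. Then $\log n_b(g,e^{-L})\le C\Psi(L)$.*

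**Proof.** For $y\in\mathbb C^d$, let

$$e_y(x)=e^{x\cdot y-y\cdot y/2}=\sum_\k y^\kappa h_\kappa(x)/\sqrt{\kappa!},$$

where the sum runs over all multi-indices $\kappa$. Then $\|e_y\|_\gamma=e^{|y|^2/2}$, and $e_y\gamma=\phi_y$ for real $y$. Fix $\kappa$ with $|\kappa|\le L$. For complex $s\ne0$, consider the difference quotient

$$\Phi(s)=\frac{\prod_i\kappa_i^{\kappa_i/2}}{s^{|\kappa|}\sqrt{\kappa!}}\sum_{\nu\le\kappa}(-1)^{|\kappa-\nu|}\binom\kappa\nu e_{y(\nu)},\qquad y(\nu)_i=\frac{s\nu_i}{\sqrt{\kappa_i}},$$

with $y(\nu)_i=0$ when $\kappa_i=0$. It has at most $2^L$ terms, each with $|y(\nu)|^2\le|s|^2L$. Since $\kappa_i^{\kappa_i}\le e^{\kappa_i}\kappa_i!$, its coefficients have absolute sum at most $(2\sqrt e/|s|)^{|\kappa|}$.

The function $\Phi$ extends to an entire $\mathcal L^2(\gamma)$-valued function with $\Phi(0)=h_\kappa$. On $|s|=4$, its norm is at most $e^{8L}$. Cauchy's estimate gives

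$$\|\Phi^{(M)}(s)\|_\gamma/M!\le e^{8L}3^{-M}\qquad(0\le s\le1).$$

So Lagrange extrapolation to $s=0$ from the nodes $l/(2M)$, $M<l\le2M$, has error at most $e^{8L}3^{-M}$. The extrapolation coefficients have absolute sum at most

$$\sum_{l=M+1}^{2M}\frac{(2M)^{M-1}}{(l-M-1)!\,(2M-l)!}\le(4e)^M.$$

Thus $h_\kappa\gamma$ is within $e^{8L}3^{-M}$, in $\mathcal L^1$, of a network with at most $M2^L$ units and total absolute weight at most $(4e)^M(4\sqrt e)^L$.

The number $N_0$ of indices with $|\kappa|\le L$ satisfies $\log N_0\le C\Psi(L)$. The function $g$ is a combination of at most $e^LN_0$ translates of functions $h_\kappa\gamma$, with coefficients at most $e^L$ in modulus. With $M=\lceil11L+\log N_0\rceil$, the total error is at most $e^{-L}$. Both the number of units and the total absolute weight are then at most $e^{C\Psi(L)}$. Finally, split each unit of weight $c_j$ into $\lceil|c_j|\rceil$ units with weights in $[-1,1]$. ∎

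## 4 Upper Bounds on the Number of Gaussian Units

We first state the main theorem and the two-sided estimate that follows from it.

**Theorem 2.** *Let $f\in\mathcal E$ with $T(f)<\infty$. Then $\|f\|_1\le T(f)^2$, and for every $\varepsilon\in(0,1)$,*

$$\log n_b(f,\varepsilon)\le C\,\Psi\Big(\log\frac{2+T(f)}\varepsilon\Big).$$

*Moreover, equation 2.4 holds for all positive integers $n$.*

For an arbitrary $f\in\mathcal L^1(\mathbb R^d)$, define the smoothed integral

$$T_\varepsilon(f):=\inf\{T(g)\mid g\in\mathcal E,\ \|f-g\|_1\le\varepsilon\}.$$

It is finite, because $\operatorname{span}G$ is dense in $\mathcal L^1$ by Wiener's Tauberian theorem.

**Corollary 1.** *For every $f\in\mathcal L^1(\mathbb R^d)$ and $\varepsilon\in(0,1)$,*

$$T_\varepsilon(f)\le n_b(f,\varepsilon)\qquad\text{and}\qquad\log n_b(f,2\varepsilon)\le C\,\Psi\Big(\log\frac{2+T_\varepsilon(f)}\varepsilon\Big).$$

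*In particular, for a sequence $f_d\in\mathcal L^1(\mathbb R^d)$, we have $n_b(f_d,\varepsilon)\le e^{o(d)}$ for every fixed $\varepsilon$ if and only if $T_\varepsilon(f_d)\le e^{o(d)}$ for every fixed $\varepsilon$. The same equivalence holds with $e^{o(d)}$ replaced by $\exp((\log d)^{O(1)})$.*

The first inequality follows from equation 2.3, and the second from theorem 2 applied to a near minimizer $g$. The equivalences hold because $\Psi(L)=o(d)$ when $L=o(d)$, and $\Psi(L)\le L\log(d+2)$ when $L\ge1$.

**Proof of Theorem 2.** Write $T=T(f)$, which we may assume positive. Put $L=\log((2+T)/\varepsilon)$ and $\varepsilon'=\varepsilon/4$.

*Step 1: Covering.* By equation 2.1, the function

$$q(u)=T^{-1}(8\pi)^{-d/4}\,\mathbb E\big[|f(u+i\eta)|^{1/2}e^{-|\eta|^2/4}\big]$$

is a probability density. Finiteness of $T$ also makes the positive part of $\log|f(x+Z+i\eta)|$ integrable for each real $x$. Apply the sub-mean-value inequality, equation A.1, and then Jensen's inequality in $\eta$:

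$$\log|f(x)|\le\mathbb E\log|f(x+Z+i\eta)|\le2\log T+\frac d2\log(8\pi e)+2\,\mathbb E\log q(x+Z).$$

Let $X$ have a bounded, compactly supported density $\rho$ with $\lambda\rho\le|f|$. Average the last inequality over $X$, and use $\mathbb E\log q(X+Z)\le-H(X+Z)$. This gives

$$-H(X)\le\log(T^2/\lambda)+\frac d2\log(8\pi e)-2H(X+Z),$$

that is, $J(\rho)\le\log(T^2/\lambda)$. By lemma 2, $\|f\|_1\le T^2$, and there are $N\le e^{CL}$ centers with

$$\int\Big(|f|-\sum_{j=1}^N\phi_{m_j}\Big)_+\le\varepsilon'. \tag{4.1}$$

If $N=0$, the zero network suffices, so assume $N\ge1$.

*Step 2: A smooth partition of unity.* Put $f_j(x)=(f/\phi_{m_j})(m_j+x)$, and for $a\in\mathbb R^d$ define

$$T_j(a)=\mathbb E\,\Big|f_j\Big(\frac{\sqrt6\,a+\sqrt8\,\xi}{\sqrt7}+i\eta\Big)\Big|^{1/2}.$$

Equation 2.2 gives $\mathbb E\,T_j(\alpha)=T$ for every $j$. Let $K=1+NT/\varepsilon'$. Assign each $u\in\mathbb R^d$ to the set $\Omega_j$, where $j$ is the least index with

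$$T_j\big(\sqrt{6/7}\,(u-m_j)\big)\le K.$$

Assign it to $\Omega_0$ if there is no such index. The functions $\chi_j=\mathbf 1_{\Omega_j}*\gamma_{1/6}$, $0\le j\le N$, are nonnegative and sum to one. By Markov's inequality,

$$\int\phi_{m_j}\chi_0=\Pr\big(m_j+\sqrt{7/6}\,\alpha\in\Omega_0\big)\le\Pr(T_j(\alpha)>K)\le T/K.$$

Together with equation 4.1, this yields

$$\|f\chi_0\|_1\le2\varepsilon'. \tag{4.2}$$

*Step 3: Polynomial approximation of each piece.* Fix $j\ge1$. Let $W=(\sqrt6\,\alpha+Z)/\sqrt7$, a standard gaussian vector, and put

$$F(\alpha,Z)=\mathbf 1_{\Omega_j}\big(m_j+\sqrt{7/6}\,\alpha\big)\,f_j(W).$$

The vector $\sqrt{7/6}\,\alpha-W$ is independent of $W$ and has density $\gamma_{1/6}$. Hence $R(x):=\mathbb E[F\mid W=x]$ satisfies

$$(f\chi_j)(m_j+x)=R(x)\gamma(x).$$

Let $F^{(l)}$ be the Hermite component of $F$ of degree $l$ in the variable $Z$. Wherever the indicator is nonzero, $T_j(\alpha)\le K$. Lemma 4 in the appendix, applied for each fixed $\alpha$, therefore gives

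$$\sum_l3^l\,\mathbb E\big(F^{(l)}\big)^2\le K^4.$$

In particular, $\|R\|_\gamma\le K^2$.

Let $h$ be a unit vector in the span of the $h_\kappa$ with $|\kappa|=k$. By equation A.2, the component of $h(W)$ of degree $l$ in $Z$ has squared norm $\binom kl(6/7)^{k-l}7^{-l}$. The Cauchy-Schwarz inequality gives

$$|\mathbb E\,R(W)h(W)|=|\mathbb E\,F\,h(W)|\le K^2\Big(\frac67+\frac1{21}\Big)^{k/2}=K^2\Big(\frac{19}{21}\Big)^{k/2}.$$

So the Hermite truncation $R_j$ of $R$ at degree $r$ satisfies

$$\|R-R_j\|_\gamma\le4K^2(19/21)^{r/2}.$$

This is at most $\varepsilon'/N$ for some $r\le CL$. By equation 4.2,

$$\Big\|f-\sum_{j=1}^N(R_j\gamma)(\cdot-m_j)\Big\|_1\le3\varepsilon'.$$

Lemma 3, applied with a sufficiently large multiple of $L$, proves the bound on $n_b(f,\varepsilon)$.

For equation 2.4, normalize $T(f)=1$. The bound just proved gives $n(f,\varepsilon)\le(3/\varepsilon)^{C\log(d+2)}$ for $\varepsilon<1$. Solve for $\varepsilon$, and use $\|f\|_1\le1$ if the solution is at least one. ∎

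Our second bound needs no analytic continuation. For a probability density $f$, define its relative Fisher information and its *logarithmic Sobolev deficit* by

$$\mathcal I(f):=\int|\nabla\log(f/\gamma)|^2f,\qquad\delta(f):=\tfrac12\mathcal I(f)-D(f).$$

The deficit is nonnegative and vanishes exactly on $G$ (Gross, 1975; Carlen, 1991).

**Theorem 3.** *Let $f$ be a positive, continuously differentiable probability density with finite second moment and $\mathcal I(f)<\infty$. Then for every $\varepsilon\in(0,1)$,*

$$\log n_b(f,\varepsilon)\le C\,\Psi\Big(\frac{\delta(f)+1}{\varepsilon^2}\Big).$$

**Proof.** Apply the construction of section 3 with $\rho=f$, and write $J=J(f)$ and $\delta=\delta(f)$. Since

$$\frac{P(a,b)}{\gamma(a)\gamma(b)}=\frac f\gamma\Big(\frac{a+b}{\sqrt2}\Big),$$

the logarithm of this ratio has the same gradient $S(a,b)$ in $a$ as in $b$. The function $S$ is symmetric, and

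$$\mathbb E|S(A,B)|^2=\tfrac12\mathcal I(f),\qquad D(f)=J+2D(p).$$

Integration by parts in $b$ gives $\mathbb E[S(A,B)\mid A]=\mathbb E[B\mid A]=\mu(A)$.

Apply proposition 1 to $k(\cdot\mid a)$ and average over $a$. This gives $J+D(p)\le\mathcal I(f)/4$, so

$$J=2(J+D(p))-D(f)\le\delta.$$

By equation 3.2,

$$\mathbb E|S(A,B)-\mu(A)|^2\le\tfrac12\mathcal I(f)-2D(p)=\delta+J\le2\delta. \tag{4.3}$$

Let $f_U$ be the conditional density of $X$ given $U=(A',B')$. Then $f=\mathbb Ef_U$, and

$$I(U;X)\le I(U;A,B)\le\mathbb E\log\frac{k(A'\mid A)\,k(B'\mid B)}{p(A')\,p(B')}=2J\le2\delta. \tag{4.4}$$

The density of $(A,B)$ given $U=u$ is proportional to $P(a,b)P(a,a')P(b,b')/(p(a)p(b))$. The logarithm of its ratio to $\Gamma_u$ has $a$-gradient

$$[S(a,b)-\mu(a)]+[S(a,a')-\mu(a')].$$

By equation 4.3, this has mean square at most $8\delta$. The same holds for the $b$-gradient. Now rotate as in equation 3.3 and pass to the marginal of $X$, which does not increase Fisher information. The function $\psi_U=\sqrt{f_U(m(U)+\cdot)/\gamma}$ therefore satisfies

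$$\|\psi_U\|_\gamma=1,\qquad\mathbb E\|\nabla\psi_U\|_\gamma^2\le4\delta.$$

Let $R_U$ be its Hermite truncation at degree $r=\lceil144(\delta+1)/\varepsilon^2\rceil$. Then

$$\mathbb E\|(\psi_U^2-R_U^2)\gamma\|_1\le2\,\mathbb E\|\psi_U-R_U\|_\gamma\le4\sqrt{\delta/r}\le\varepsilon/3.$$

Combine this with theorem 1 and equation 4.4. For some $N$ with $\log N\le C(\delta+1)/\varepsilon$ and some $u_1,\dots,u_N$,

$$\Big\|f-\frac1N\sum_{j=1}^N(R_{u_j}^2\gamma)(\cdot-m(u_j))\Big\|_1\le2\varepsilon/3.$$

Each $R_{u_j}^2$ has degree at most $2r$ and, by proposition 2, norm at most $3^r$. Lemma 3 completes the proof. ∎

## 5 Approximation of Gaussian Mixtures

A *mixture* is an infinite network $f=\mathbb E\phi_Y$, that is, the density of $X=Y+Z$ with $Y$ and $Z$ independent. Its output weights have total mass one. Suppose $Y$ has finite second moment. Then $\nabla\log(f/\gamma)(X)=\mathbb E[Y\mid X]$ and $D(f)=\frac12\mathbb E|Y|^2-I(Y;X)$, so

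$$\delta(f)=I(Y;X)-\tfrac12\,\mathbb E\big|Y-\mathbb E[Y\mid X]\big|^2.$$

Sampling depends on the first term alone, whereas theorem 3 depends on the difference. For the mixture $\gamma_{1+t}=\gamma_t*\gamma$, the two terms cancel to first order in $t$. The next theorem shows that this cancellation gives the true order of complexity.

**Theorem 4.** *There are absolute constants $c,C,C_0>0$ with the following properties whenever $C_0d^{-1/2}\le t\le1$ and $f=\gamma_{1+t}$.*

*(i) With unrestricted or bounded weights,*

$$c\,dt^2\log(2/t)\le\log n(f,\tfrac1{10})\le\log n_b(f,\tfrac1{10})\le C\,dt^2\log(2/t).$$

*(ii) Every network with $\sum_j|c_j|\le2$ and $\mathcal L^1$-error at most $1/10$ has at least $e^{cdt}$ units, while $n_+(f,\frac1{10})\le e^{Cdt}$.*

**Proof.** Direct integration in equation 2.1 gives

$$T(\gamma_{1+t})=\Big(\frac{(1+t)^{3/2}}{1+3t/2}\Big)^{d/2}\le e^{3dt^2/16}. \tag{5.1}$$

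The upper bound in (i) follows from theorem 2. The upper bound in (ii) follows from theorem 1, since $I(Y;X)=\frac d2\log(1+t)$.

*Lower bound in (ii).* Let the network have centers $y_1,\dots,y_n$, and let $E$ be the union of the balls $|x-y_j|^2\le d+10\sqrt d$. Bounding $\phi_{y_j}$ from below on its ball gives

$$\operatorname{vol}E\le n(2\pi e)^{d/2}e^{5\sqrt d}.$$

By Chebyshev's inequality, each unit has mass at most $1/50$ outside $E$. Hence $\int_Ef\ge1-1/10-2/50$. Also, outside a set of $f$-mass at most $1/50$,

$$f\le(2\pi e(1+t))^{-d/2}e^{5\sqrt d}.$$

Therefore $n\ge\frac12(1+t)^{d/2}e^{-10\sqrt d}$, which suffices for large $C_0$.

*Lower bound in (i).* Let $g=\sum_{j\le n}c_j\phi_{y_j}$ satisfy $\|f-g\|_1\le1/10$. The kernel

$$g\Big(\frac{a+b}{\sqrt2}\Big)\gamma\Big(\frac{a-b}{\sqrt2}\Big)=\sum_{j=1}^nc_j\,\phi_{y_j/\sqrt2}(a)\,\phi_{y_j/\sqrt2}(b) \tag{5.2}$$

has rank at most $n$. It is within $1/10$, in $\mathcal L^1$, of the density $P$ built from $f$. Under $P$, the pairs $(A_i,B_i)$ are independent, and their signs have correlation

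$$\theta=\frac2\pi\arcsin\frac t{2+t}\in[t/5,t/2].$$

We now work on the cube $\{-1,1\}^d$ with its uniform probability measure. Put $r_\theta(s)=\prod_i(1+\theta s_i)$. Integrating both kernels over pairs of orthants gives a matrix $M$ of rank at most $n$ with

$$\mathbb E\,|M(s,s')-r_\theta(ss')|\le1/10, \tag{5.3}$$

where $ss'$ is the coordinatewise product.

Let $\tau=\theta/2$ and $k=\lfloor\tau^2d/32\rfloor$. We claim that $r_\tau$ has $\mathcal L^1$-distance at least $1/2$ from the polynomials of degree at most $k$. By Hoeffding's inequality, the set $E=\{\sum_is_i\ge\tau d/2\}$ has measure at most $e^{-\tau^2d/8}$ and $r_\tau$-mass at least $1-e^{-\tau^2d/8}$. A polynomial $R$ of degree at most $k$ satisfies $\|R\|_2\le e^k\|R\|_1$ (O'Donnell, 2014, theorem 9.22). If $\|R-r_\tau\|_1\le1/2$, then

$$\tfrac12-e^{-\tau^2d/8}\le\mathbb E[R\mathbf 1_E]\le\tfrac32e^{k-\tau^2d/16}.$$

This is impossible for large $C_0$, which proves the claim.

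By duality, there is a function $\omega_0$, bounded by one and orthogonal to these polynomials, with $\mathbb E[\omega_0r_\tau]\ge1/2$. Averaging over permutations of coordinates, we may take $\omega_0$ symmetric. Put $\omega=\omega_0*r_{1/2}$. Then $|\omega|\le1$ and $\mathbb E[\omega r_\theta]\ge1/2$.

The Fourier coefficients of $\omega$ of degree $l$ vanish for $l\le k$. By symmetry and Parseval's identity, the others are at most $2^{-l}\binom dl^{-1/2}$ in modulus. Treating $l\le d/2$ and $l>d/2$ separately, we see that all are at most $\binom dk^{-1/2}$. So the operator with kernel $\omega(ss')$ has $\mathcal L^2$-norm at most $(k/d)^{k/2}$.

Choose an Auerbach basis of the row space of $M$ in $\mathcal L^1$. This gives a representation with at most $n$ terms,

$$M(s,s')=\sum_iu_i(s)v_i(s'),\qquad\|v_i\|_1=1,\quad|u_i(s)|\le\|M(s,\cdot)\|_1.$$

Keep the rows with $\|M(s,\cdot)\|_1\le2$ and the columns with $\sum_i|v_i(s')|\le10n$. Each condition discards a set of measure at most $1/10$. The density $r_\theta(ss')$ has uniform marginals, so by equation 5.3, the integral of $\omega(ss')M(s,s')$ over the remaining rectangle is at least $1/2-3/10$.

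On this rectangle, $u_i$ and $v_i$ have $\mathcal L^2$-norms at most $2$ and $\sqrt{10n}$. Hence

$$1/5\le2n\sqrt{10n}\,(k/d)^{k/2}.$$

Since $k\ge c\,dt^2$ and $d/k\ge512/t^2$, the lower bound follows. ∎

Equation 5.1 and part (i) show that the logarithmic factor in theorem 2 has the correct order throughout the range $C\le L\le d$, even for unrestricted weights. Since $\delta(\gamma_{1+t})\le dt^2/4$, the same holds for theorem 3 at $\varepsilon=1/10$. Taking $t=d^{-1/4}$ shows that the exponent in equation 2.4 cannot exceed $C/\log d$.

For $t=C_0d^{-1/2}$, polynomially many units suffice. Yet $e^{c\sqrt d}$ units are needed if the total absolute output weight is at most twice that of the infinite network. Thus in $\mathcal L^1$, keeping output weights near their minimum can force a superpolynomial increase in network size.

The next theorem limits this effect for all mixtures.

**Theorem 5.** *Let $f$ be a mixture, $\varepsilon\in(0,1/11)$, and $L=\log(n(f,\varepsilon)/\varepsilon)$. Then*

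$$\log n_+(f,11\varepsilon)\le C\big(L+\sqrt{dL}\big).$$

**Proof.** Let $n=n(f,\varepsilon)$, and choose $g\in\operatorname{span}_nG$ with $\|f-g\|_1\le\varepsilon$. The kernel in equation 5.2 has $\mathcal L^1$-norm at most $2$. An Auerbach basis of its row space shows that its modulus is at most $2n\,q_1(a)q_2(b)$ for some probability densities $q_1,q_2$. So if $\lambda\rho\le|g|$, the construction of section 3 gives

$$J(\rho)\le\mathbb E\log\frac{P(A,B)}{q_1(A)q_2(B)}\le\log\frac{2n}\lambda.$$

Lemma 2 covers $|g|$, up to mass $\varepsilon$, by $N\le e^{CL}$ units $\phi_{m_j}$.

Put $s=\log(N/\varepsilon)$ and $\Delta=2\sqrt{ds}+2s$. Each of the events $|Z|^2>d+\Delta$ and $|Z|^2<d-\Delta$ has probability at most $e^{-s}$ (Laurent & Massart, 2000). The union $E$ of the balls $|x-m_j|^2\le d+\Delta$ therefore satisfies

$$\int_{E^c}f\le3\varepsilon,\qquad\operatorname{vol}E\le N(2\pi e)^{d/2}e^{\Delta/2}.$$

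With probability at least $1-4\varepsilon$, we have $f(X)\ge\varepsilon/\operatorname{vol}E$. With probability at least $1-\varepsilon$, we have $\phi_Y(X)\le(2\pi e)^{-d/2}e^{\Delta/2}$. Apply theorem 1 with $U=Y$, $\theta=Ne^\Delta/\varepsilon$, and $\lceil\theta/\varepsilon^2\rceil$ samples. The error is at most $11\varepsilon$. ∎

By equation 5.1, theorem 2, and theorem 4(ii), the functions $\gamma_{1+t}$ attain this estimate at $\varepsilon=1/110$ up to a factor $O(\sqrt{\log(2/t)})$. Theorem 5 also shows that for mixtures, the criterion for subexponential size in corollary 1 is the same for unrestricted, bounded, and convex weights.

## 6 Conclusion

For gaussian networks of one width, the integral $T$ takes over in $\mathcal L^1$ the role that the output-weight norm plays in $\mathcal L^q$ for $q>1$. With bounded weights, its smoothed form gives upper and lower bounds for every integrable function, and the logarithmic gap between them is unavoidable. For smooth densities, the logarithmic Sobolev deficit gives an upper bound that can be evaluated on the real domain.

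Two restrictions remain. For unrestricted weights, we have a characterization only for mixtures at the subexponential scale, together with the sharp example in theorem 4. The proofs also use the rotation invariance of gaussian measure, so they do not cover other kernels, such as Bessel kernels.

## Appendix: Properties of Gaussian Measure

The following two results are due to Gross (1975) and Nelson (1973).

**Proposition 1.** *If $\rho$ is a probability density and $\sqrt{\rho/\gamma}$ has a weak gradient in $\mathcal L^2(\gamma)$, then*

$$D(\rho)\le\tfrac12\mathcal I(\rho)=2\big\|\nabla\sqrt{\rho/\gamma}\big\|_\gamma^2.$$

**Proposition 2.** *Let $W=W_1+W_2$, where $W_1,W_2$ are independent centered gaussian vectors with independent coordinates. Suppose that each coordinate of $W_1$ has at most $\theta$ times the variance of the corresponding coordinate of $W$, where $0<\theta<1$. Then for $p>1$ and $q=1+(p-1)/\theta$,*

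$$\big\|\mathbb E[F(W)\mid W_1]\big\|_q\le\|F(W)\|_p.$$

*In particular, $\|R^2\|_\gamma\le3^r\|R\|_\gamma^2$ for polynomials $R$ of degree at most $r$.*

For entire $F$, the function $\log|F|$ is subharmonic on every complex line. The distribution of $\xi+i\eta$ is invariant under multiplication by complex numbers of modulus one. Averaging the sub-mean-value inequality on circles thus gives, for $s>0$,

$$\log|F(z)|\le\mathbb E\log|F(z+s(\xi+i\eta))|, \tag{A.1}$$

whenever the positive part of the integrand is integrable.

We use two standard facts on Hermite expansions (see Janson, 1997). First, if $F$ and $\partial_iF$ are in $\mathcal L^2(\gamma)$, the expansion of $F$ may be differentiated termwise, with $\partial_ih_\kappa=\sqrt{\kappa_i}\,h_{\kappa-e_i}$. Hence truncation at degree $r$ has squared error at most $\|\nabla F\|_\gamma^2/r$. Second, let $h$ be a unit vector in the span of the $h_\kappa$ with $|\kappa|=k$. Then the component of $h(\sqrt{1-\theta}\,\alpha+\sqrt\theta\,Z)$ of degree $l$ in $Z$ has squared norm

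$$\binom kl(1-\theta)^{k-l}\theta^l. \tag{A.2}$$

The final lemma is a variant of the hypercontractive estimate of Janson (1983).

**Lemma 4.** *Let $F\in\mathcal E$ and $\tau=\mathbb E|F(\sqrt8\,\xi+i\sqrt7\,\eta)|^{1/2}<\infty$. Then $F\in\mathcal L^2(\gamma)$, and its Hermite coefficients $F_\kappa$ satisfy $\sum_\kappa3^{|\kappa|}F_\kappa^2\le\tau^4$.*

**Proof.** Write $W=\sqrt8\,\xi+i\sqrt7\,\eta$ as an independent sum $W_1+W_2$, with $W_1$ distributed as $\sqrt2\,\xi+i\eta$ and $W_2$ as $\sqrt6(\xi+i\eta)$. Equation A.1 and Jensen's inequality give

$$|F(W_1)|^{1/(2p)}\le\mathbb E\big[|F(W)|^{1/(2p)}\mid W_1\big].$$

Apply proposition 2 on $\mathbb R^{2d}$ with $\theta=1/4$. This gives $\mathbb E|F(W_1)|^{q/(2p)}\le\tau^{q/p}$, where $q=4p-3$. Letting $p\to\infty$ and using Fatou's lemma, we get $\mathbb E|F(W_1)|^2\le\tau^4$.

Now $W_1$ is also distributed as $Z+\zeta$, where $\zeta=\xi+i\eta$. The monomials $\zeta^\nu$ are orthogonal, with squared norms $2^{|\nu|}\nu!$. Taylor expansion in $\zeta$ therefore gives

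$$\mathbb E|F(W_1)|^2=\sum_\nu\frac{2^{|\nu|}}{\nu!}\|\partial^\nu F\|_\gamma^2.$$

So $F$ and all its derivatives belong to $\mathcal L^2(\gamma)$. By termwise differentiation, the right side equals

$$\sum_\kappa F_\kappa^2\sum_{\nu\le\kappa}\binom\kappa\nu2^{|\nu|}=\sum_\kappa3^{|\kappa|}F_\kappa^2.\qquad∎$$
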